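\documentclass[twocolumn,showpacs,amsmath,amssymb,pre]{revtex4}
\numberwithin{equation}{section}

\begin{document}

\title{Finite-size scaling in extreme statistics from translations of the quantile function}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the main result of Gy\"orgyi, Moloney, Ozog\'any, R\'acz and Droz, which identifies the leading finite-size correction for the maximum of independent, identically distributed variables with an eigenfunction of a renormalization group (RG). In terms of the logarithmic derivative of the slope of the quantile function, the nonlinear RG is a translation, so fixed points are constants and eigenfunctions are exponentials. For a parent with a smooth tail and a regularly varying perturbation parameter tending to zero, the correction inside the support follows from a linear differential equation. One interpolation identity extends it to the whole axis, in total variation. This holds with the usual standardization if the extreme value index exceeds $-1$, and after aligning the upper borders for any negative index. Conversely, for an arbitrary parent, a locally uniform correction with a continuous, non-affine shape must be an eigenfunction up to an affine term.
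\end{abstract}
\pacs{05.40.-a, 02.50.-r}

\maketitle

\section{Introduction}
\label{S:intro}

Estimates of floods, fracture loads and large losses commonly rest on the limit laws of extreme value statistics (EVS) \cite{FT,Gumbel}. For independent, identically distributed variables these laws form a family $M(x;\gamma)$, with densities $P(x;\gamma)$. A real batch has a finite size $N$, however, and the distance from the limit can be of order $1/\ln N$. The leading correction is therefore needed together with the limit itself.

Gy\"orgyi, Moloney, Ozog\'any, R\'acz and Droz \cite{GMORD}, expanding on \cite{GMOR}, obtained this correction by a renormalization group (RG) argument. Their main result is that the integrated distribution of the scaled maximum behaves as
\begin{equation}
M_N(x)\approx M(x;\gamma)+\epsilon_N P(x;\gamma)\,\psi(x;\gamma,\gamma').
\label{eq:main}
\end{equation}
Here $M$ is a fixed point of the RG transformation that multiplies the batch size by $p$, and $\psi$ is an eigenfunction of its linearization, with eigenvalue $p^{\gamma'}$. The amplitude $\epsilon_N$ is given explicitly by the parent distribution, and $\gamma'$ is its scaling exponent. In \cite{GMORD} it is assumed that the fixed point is approached along an eigendirection, and the remainder is not estimated. Bertin and Gy\"orgyi \cite{BG} shortened the calculation by means of a partial differential equation, again linearizing near the fixed point. Nonlinear rescalings were treated in \cite{Calvo}.

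Rigorous forms of \eqref{eq:main} belong to the theory of second-order regular variation. De Haan and Stadtm\"uller \cite{HS} classified the possible shapes by solving a functional equation, which Omey and Segers \cite{OS} cast in matrix form. De Haan and Resnick \cite{HR} found the exact rates of convergence, uniform and in total variation, for smooth parents. Uniform expansions without smoothness were given in \cite{CJ,DHL}, and weighted ones for densities in \cite{HL}. At fixed $x$ the expansion is a quick consequence of textbook results \cite{HF}. Most of the work goes into the whole axis, where the tail of the parent, or its inverse, is first approximated with weighted errors on ranges depending on $N$, and the estimates are then transferred to the maximum.

The purpose of this paper is a simpler complete proof. The formulas are those of \cite{GMORD,HR}, and we retain the differentiability assumed there. The eigenvalue problem, the expansion and the classification of shapes all reduce to the facts that increasing $N$ translates a certain function, and that translations have only exponential eigenfunctions. The main saving is on the whole axis. There we write $M_N-M$ exactly as $\epsilon_N$ times an average of explicit functions, so that a crude exponential bound on those functions replaces the weighted approximations. Beyond standard real analysis, we quote only two basic properties of ordinary regular variation, stated in Sec.~\ref{S:exponent}.

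Several ingredients are borrowed. The function $\Gamma$ below is, after a change of variable, the one in the second-order von Mises condition of \cite{HR}, and integrating it twice is a standard step \cite{HF}. It is also the coefficient in the flow equation of \cite{BG}, where the linearized flow was recognized as a translation followed by restandardization. Coupling through quantiles was used for Wasserstein distances in EVS in \cite{BDV}, and the interpolation we use is McCann's \cite{McCann}. The classification combines Vervaat's inversion argument \cite{Vervaat} with one from the shift asymptotics of generalized functions, developed by Pilipovi\'c and Stankovi\'c, see \cite{Stankovic}. What is needed of these is proved below.

In Sec.~\ref{S:rg} we turn the RG into a translation and find the fixed line, and in Sec.~\ref{S:eigen} the eigenfunctions. Section~\ref{S:fss} proves \eqref{eq:main} for parents with a smooth tail and a regularly varying $\epsilon_N\to0$, first inside the support and then on the whole axis, where $\gamma\le-1$ requires a different centering. The converse, for locally uniform corrections of continuous, non-affine shape, is in Sec.~\ref{S:converse}. Section~\ref{S:end} contains the conclusion.

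\section{Renormalization group as a translation, and its fixed line}
\label{S:rg}

If the parent has the integrated distribution $\mu(z)$, the maximum of $N$ variables, shifted by $b_N$ and scaled by $a_N>0$, has the distribution
\begin{equation}
M_N(x)=\mu^N(a_Nx+b_N).
\label{eq:MN}
\end{equation}
This is a distribution function for all real $N>0$. As in \cite{GMORD}, we let $N$ vary continuously, except in Sec.~\ref{S:converse}.

Let $G$ be a random variable with the Gumbel distribution $W(t)=e^{-e^{-t}}$ and density $w=W'$. By the quantile function of $\mu$ we mean
\begin{equation}
b(t)=\inf\{z:\mu(z)\ge W(t)\}.
\end{equation}
Since $b(t)\le z$ is equivalent to $W(t)\le\mu(z)$, the variable $b(G)$ has distribution $\mu$. The identity $W^N(t+\ln N)=W(t)$ shows that the quantile function of $M_N$ is
\begin{equation}
q_N(t)=\frac{b(t+\ln N)-b_N}{a_N}.
\label{eq:qN}
\end{equation}

We call $\mu$ \emph{smooth} if $b$ is twice continuously differentiable and $b'>0$, and say that $\mu$ has a \emph{smooth tail} if this holds for large $t$. The latter amounts to a positive, continuously differentiable density near the upper border of the support, finite or not, with no atom at the border. The standardization of \cite{GMORD} is $M_N(0)=M_N'(0)=1/e$, that is,
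\begin{subequations}\label{eq:stand}
\begin{align}
q_N(0)&=0, & q_N'(0)&=1,\\
b_N&=b(\ln N), & a_N&=b'(\ln N).
\end{align}
\end{subequations}
With these constants, the RG transformation is $\hat R_p\mu=M_p$.

The ratio
\begin{equation}
\Gamma(t)=b''(t)/b'(t)
\end{equation}
is insensitive to the shift and scale in \eqref{eq:qN}. Hence
\begin{equation}
q_N''(t)/q_N'(t)=\Gamma(t+\ln N).
\label{eq:shift}
\end{equation}
A smooth, standardized distribution is recovered from its $\Gamma$ by
\begin{equation}
b(t)=\int_0^t du\,\exp\int_0^u\Gamma(y)\,dy,
\label{eq:recover}
\end{equation}
and every continuous $\Gamma$ occurs. So $\Gamma$ is a global coordinate on these distributions, in which $\hat R_p$ is the translation by $\ln p$.

It follows that the smooth distributions fixed by all $\hat R_p$ are those with a constant $\Gamma=\gamma$. For them
\begin{equation}
q(t)=\frac{e^{\gamma t}-1}{\gamma},\qquad
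M(x)=e^{-(1+\gamma x)^{-1/\gamma}},
\end{equation}
where $x$ ranges over $I=q(\mathbb R)=\{x:1+\gamma x>0\}$. This is the fixed line. We write $P=M'$, omit the argument $\gamma$, and understand formulas with vanishing denominators as limits.

Attraction to the fixed line is equally direct. For a parent with a smooth tail, the effective index of \cite{GMORD} is
\begin{equation}
\gamma_N=\frac{da_N}{db_N}=\Gamma(\ln N).
\end{equation}
Suppose that $\gamma_N\to\gamma$. On any bounded range of $t$, Eq.~\eqref{eq:shift} is valid for large $N$, and integrating it gives
\begin{equation}
q_N\to q\quad\text{in } C^2.
\label{eq:first}
\end{equation}
Thus $q_N(G)\to q(G)$, and $M_N\to M$. Here and later, convergence in $C^2$ means uniform convergence on compact sets together with two derivatives. It is preserved by composition and, if the limit has a positive derivative, by inversion.

\section{Eigenvalue problem}
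\label{S:eigen}

\subsection{Eigenfunctions of translations}
\label{S:exp}

Suppose that a real function $k\ne0$, continuous or generalized in the sense of Schwartz, satisfies
\begin{equation}
k(t+u)=\lambda(u)\,k(t)\quad\text{for all real } u.
\label{eq:transl}
\end{equation}
Integrating against a test function on which $k$ does not vanish shows that $\lambda$ is differentiable. Differentiation at $u=0$ then gives $k'=\beta k$ with $\beta=\lambda'(0)$. Therefore $k\propto e^{\beta t}$ and $\lambda(u)=e^{\beta u}$.

\subsection{Eigenfunctions of the RG}

Deviations from a fixed point are measured by the operator
\begin{equation}
D=\frac{d^2}{dt^2}-\gamma\frac{d}{dt},
\end{equation}
since $\Gamma-\gamma=Db/b'$. It commutes with translations, its kernel is spanned by $1$ and $q$, and
\begin{equation}
D(\phi\circ q)=\phi''(q)\,q'^{\,2}.
\label{eq:chain}
\end{equation}

Following \cite{GMORD}, perturb the fixed point to $M(x+\epsilon\phi(x))$, with a real, twice continuously differentiable $\phi$ and $\phi(0)=\phi'(0)=0$. For small $\epsilon$ this is increasing on a given compact interval in $I$, which suffices for linearizing \eqref{eq:qN}. Its quantile function solves $b+\epsilon\phi(b)=q$, so $b=q-\epsilon\,\phi\circ q+o(\epsilon)$ in $C^2$. Consequently
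\begin{equation}
\Gamma=\gamma+\epsilon h+o(\epsilon),\qquad h=-\phi''(q)\,q'.
\end{equation}
The map $\phi\mapsto h$ is a linear bijection onto the continuous functions, and by \eqref{eq:shift} the linearized $\hat R_p$ translates $h$ by $\ln p$. Thus $\phi$ is an eigenfunction for all $p$ exactly when $h\propto e^{\gamma't}$ with some real $\gamma'$. Taking $h=e^{\gamma't}$ and using $e^{\gamma t}=1+\gamma x$ at $x=q(t)$, we obtain
\begin{equation}
\begin{split}
\psi(x;\gamma,\gamma')&=-\int_0^x\!dy\int_0^y\!dz\,(1+\gamma z)^{\gamma'/\gamma-1}\\
&=\frac{1+(\gamma+\gamma')x-(1+\gamma x)^{1+\gamma'/\gamma}}{\gamma'(\gamma+\gamma')}.
\end{split}
\label{eq:psi}
\end{equation}

In summary, \emph{among the above perturbations, the common eigenfunctions of the linearized $\hat R_p$ are the nonzero multiples of \eqref{eq:psi}, with eigenvalue $p^{\gamma'}$.} Below we use them through $\chi=\psi\circ q$, which by \eqref{eq:chain} is the solution of
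\begin{equation}
D\chi=-e^{(\gamma+\gamma')t},\qquad \chi(0)=\chi'(0)=0.
\label{eq:chi}
\end{equation}

\section{Finite size scaling}
\label{S:fss}

\subsection{The perturbation parameter and its exponent}
\label{S:exponent}

Throughout this section the parent has a smooth tail, and its perturbation parameter $\epsilon_N=\gamma_N-\gamma$ is nonzero for large $N$ and satisfies
\begin{equation}
\epsilon_N\to0,\qquad
\frac{\epsilon_{pN}}{\epsilon_N}\to p^{\gamma'}\quad\text{for all } p>0,
\label{eq:hyp}
\end{equation}
with a finite $\gamma'\le0$. This is the scaling relation of \cite{GMORD}, required only in the limit. It covers power laws, powers with logarithmic factors, and the logarithmic decays of the marginal case $\gamma'=0$. Being continuous, $\epsilon_N$ has eventually a constant sign.

Put $h_N(t)=\epsilon_{Ne^t}/\epsilon_N$. We use two standard properties of a measurable function of constant sign that obeys the second relation in \eqref{eq:hyp}, see Theorems 1.5.2 and 1.5.6 of \cite{BGT}. First, $h_N(t)\to e^{\gamma't}$ uniformly on compact sets. Second, for each $\eta>0$ there is an $N_0$ such that Potter's bound
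\begin{equation}
0<h_N(t)\le2e^{\gamma't+\eta|t|}
\label{eq:potter}
\end{equation}
holds whenever $N\ge N_0$ and $Ne^t\ge N_0$.

\subsection{Shape correction inside the support}
\label{S:local}

Define $\chi_N$ by
\begin{equation}
q_N=q-\epsilon_N\chi_N.
\end{equation}
Equation \eqref{eq:shift} says that $Dq_N=\epsilon_Nh_Nq_N'$, so without approximation
\begin{equation}
D\chi_N=-h_Nq_N',\qquad \chi_N(0)=\chi_N'(0)=0.
\label{eq:chiN}
\end{equation}
By \eqref{eq:first}, the right-hand side tends locally uniformly to that of \eqref{eq:chi}. Since $D\chi_N=e^{\gamma t}(e^{-\gamma t}\chi_N')'$, two integrations give
\begin{equation}
\chi_N\to\chi\quad\text{in } C^2.
\label{eq:chiconv}
\end{equation}

Now $M_N(q_N(t))=W(t)=M(q(t))$. Setting $x=q_N(t)$, we find on any compact subset of $I$, for large $N$,
\begin{equation}
M_N(x)=M\big(x+\epsilon_N\psi_N(x)\big),\qquad \psi_N=\chi_N\circ q_N^{-1}.
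\end{equation}
Here $\psi_N\to\chi\circ q^{-1}=\psi$ in $C^2$. This proves the approach along an eigendirection assumed in \cite{GMORD}. Moreover,
\begin{equation}
\frac{M_N-M}{\epsilon_N}=\psi_N\int_0^1\!P(x+\theta\epsilon_N\psi_N)\,d\theta\to P\psi
\end{equation}
in $C^2$.

We have thus shown that \emph{for a parent with a smooth tail obeying \eqref{eq:hyp}, with any real $\gamma$ and the standardization \eqref{eq:stand}, the distribution $M_N$ and its density $P_N$ satisfy}
\begin{subequations}\label{eq:local}
\begin{align}
M_N&=M+\epsilon_NP\psi+o(\epsilon_N),\\
P_N&=P+\epsilon_N(P\psi)'+o(\epsilon_N),
\end{align}
\end{subequations}
\emph{uniformly on compact subsets of $I$, with $\psi=\psi(x;\gamma,\gamma')$.} These are the finite-size formulas of \cite{GMORD}.

\subsection{Shape correction on the whole axis}
\label{S:global}

We now let $\gamma>-1$, and set $P\psi=0$ outside $I$. Put $\kappa=\max(-\gamma,0)$, and fix $\eta>0$ so small that
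\begin{equation}
r=1-\kappa-3\eta>0.
\end{equation}
The letter $C$ will stand for constants independent of $N$, $t$, and the parameters $\theta$ and $T$ introduced below.

First we dispose of the lower part of the parent. Take $N_0$ in \eqref{eq:potter} so large that $\Gamma$ is defined and $|\Gamma-\gamma|\le\eta$ for $t\ge\ln N_0$. Continue $\Gamma$ to the left of $\ln N_0$ as a constant, and redefine $b$ there by solving $b''=\Gamma b'$ backwards. For $N\ge N_0$ this leaves $a_N$, $b_N$ and $\epsilon_N$ intact, and alters $q_N(G)$ only if $G<\ln(N_0/N)$. The change in $M_N$ therefore has total variation at most $2e^{-N/N_0}$. This is $o(\epsilon_N)$, because \eqref{eq:potter} at $Ne^t=N_0$ gives $1/|\epsilon_N|\le CN^{\eta-\gamma'}$. So we may assume that the parent is smooth and $|\Gamma-\gamma|\le\eta$ everywhere. Then \eqref{eq:potter} holds for all $t$, since its right-hand side grows as a negative $t$ decreases.

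Next we join $q$ to $q_N$ by a straight line. For $0\le\theta\le1$ let
\begin{equation}
Q=(1-\theta)q+\theta q_N,\qquad v=\chi_N/Q'.
\end{equation}
As $Q'>0$, we can define a function $F_{N\theta}(x)$ by
\begin{equation}
F_{N\theta}(Q(t))=w(t)\,v(t),
\end{equation}
and as zero outside the range of $Q$. By \eqref{eq:first} and \eqref{eq:chiconv}, together with $w/q'=P(q)$,
\begin{equation}
F_{N\theta}'\to(P\psi)'
\label{eq:Floc}
\end{equation}
uniformly in $\theta$ and on compact subsets of $I$.

Only one estimate is needed. Both $q$ and $q_N$, and hence $Q$, satisfy
\begin{equation}
|Q''-\gamma Q'|\le\eta Q',\qquad
e^{-\eta|t|}\le e^{-\gamma t}Q'\le e^{\eta|t|}.
\label{eq:Qbound}
\end{equation}
For $t\ge0$, Eqs.~\eqref{eq:potter} and \eqref{eq:chiN} then give $|(e^{-\gamma t}\chi_N')'|\le2e^{2\eta t}$, and by integration from $0$,
\begin{equation}
|\chi_N'|\le Ce^{(\gamma+2\eta)t},\qquad
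|\chi_N|\le Ce^{(\gamma+\kappa+2\eta)t}.
\label{eq:chibound}
\end{equation}
Since $v'=\chi_N'/Q'-vQ''/Q'$, we get $|v|+|v'|\le Ce^{(\kappa+3\eta)t}$, while $|w'|\le w\le e^{-t}$. For $t\le0$ the same steps give $|v|+|v'|\le Ce^{C|t|}$, while $w$ and $w'$ decay faster than any exponential. Altogether,
\begin{equation}
|wv|+|(wv)'|\le Ce^{-r|t|}.
\label{eq:major}
\end{equation}

In particular, $F_{N\theta}$ tends to zero at both ends of the range of $Q$ and has an integrable derivative, so it is absolutely continuous on the whole axis. By the substitution $x=Q(t)$,
\begin{equation}
\int\limits_{x\notin Q([-T,T])}\!\!\!\!|F_{N\theta}'|\,dx
=\!\int\limits_{|t|>T}\!|(wv)'|\,dt\le Ce^{-rT}.
\end{equation}
The same statements hold for $P\psi$, with $q$ in place of $Q$, because \eqref{eq:major} survives the limit $N\to\infty$. For fixed $T$ and large $N$, all the intervals $Q([-T,T])$ lie in $q([-T-1,T+1])$, where \eqref{eq:Floc} applies. Letting first $N$ and then $T$ go to infinity, we obtain
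\begin{equation}
\sup_\theta\int|F_{N\theta}'-(P\psi)'|\,dx\to0.
\label{eq:L1}
\end{equation}

It remains to relate $F_{N\theta}$ to the maximum. The variables $q_N(G)$ and $q(G)$ have the distributions $M_N$ and $M$. Hence for a continuous $\varphi$ of compact support
\begin{align}
\int\varphi\,(M_N-M)\,dx
&=\int dt\,w(t)\int_{q_N(t)}^{q(t)}\varphi(x)\,dx\nonumber\\
&=\epsilon_N\int_0^1\!d\theta\int w\,\chi_N\,\varphi(Q)\,dt\nonumber\\
&=\epsilon_N\int_0^1\!d\theta\int\varphi\,F_{N\theta}\,dx.
\end{align}
The integrals may be interchanged because $\int|w\chi_N\varphi(Q)|\,dt\le C\int|\varphi|\,dx$ by \eqref{eq:major}. We arrive at the exact identity
\begin{equation}
M_N-M=\epsilon_N\int_0^1F_{N\theta}\,d\theta.
\label{eq:identity}
\end{equation}
By absolute continuity and Fubini's theorem, $P_N-P=\epsilon_N\int_0^1F_{N\theta}'\,d\theta$ almost everywhere. Then \eqref{eq:L1} yields
\begin{equation}
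\int\big|P_N-P-\epsilon_N(P\psi)'\big|\,dx=o(\epsilon_N).
\label{eq:TV}
\end{equation}

Returning to the original parent, we conclude that \emph{for a smooth tail obeying \eqref{eq:hyp}, with $\gamma>-1$ and the standardization \eqref{eq:stand}, the remainder $M_N-M-\epsilon_NP\psi$ has total variation $o(\epsilon_N)$ on the real axis.} Since it vanishes at $-\infty$, the remainder is also $o(\epsilon_N)$ uniformly in $x$. If the parent has a density everywhere, the statement is just \eqref{eq:TV}.

\subsection{The upper border in the Weibull class}
\label{S:border}

For $\gamma<0$ the support of $M$ ends at $-1/\gamma$, where
\begin{equation}
\psi(-1/\gamma)=\chi(\infty)=-\frac{1}{\gamma(\gamma+\gamma')}\ne0.
\end{equation}
If $\gamma\le-1$, the function $P\psi$ therefore jumps or diverges at this point, whereas $M_N-M$ is continuous there. With the standardization \eqref{eq:stand}, an expansion uniform on the whole axis is then impossible. The remedy, as in \cite{HR}, is to align the borders.

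Let $\gamma<0$ be arbitrary. Then $b'$ decays exponentially, so the upper border $z^*=b(\infty)$ of the parent is finite. Replacing $b_N$ in \eqref{eq:MN} by $z^*+a_N/\gamma$ adds a constant to $q_N$, such that $q_N(\infty)=q(\infty)$. Accordingly, $\chi_N$ is replaced by
\begin{equation}
\chi_N(t)-\chi_N(\infty)=-\int_t^\infty\chi_N'(u)\,du,
\label{eq:newchi}
\end{equation}
and its derivatives are unchanged. Take now $\kappa=0$, and $\eta$ with $3\eta<1$ and $\gamma+2\eta<0$. For the function \eqref{eq:newchi}, the first bound in \eqref{eq:chibound} implies the second one. By dominated convergence it also gives the limit $\chi-\chi(\infty)$ in $C^2$. The rest of Sec.~\ref{S:global} applies unchanged.

Thus \emph{for a smooth tail obeying \eqref{eq:hyp} with any $\gamma<0$, the expansion holds in total variation, and uniformly on the real axis, after the replacements}
\begin{equation}
b_N\mapsto z^*+\frac{a_N}{\gamma},\qquad
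\psi\mapsto\psi+\frac{1}{\gamma(\gamma+\gamma')},
\end{equation}
\emph{with $a_N$ and $\epsilon_N$ kept as before.}

\subsection{Examples in the Gumbel class}

For the exponential parent the quantile function is $B(t)=-\ln(1-W(t))$, which gives
\begin{equation}
\gamma_N=\frac{1}{N(1-e^{-1/N})}-1\sim\frac1{2N}.
\end{equation}
So \eqref{eq:hyp} holds with $\gamma=0$ and $\gamma'=-1$, and $\psi=1-x-e^{-x}$.

For $\mu(z)=1-e^{-z^\nu}$ on $z>0$, with a positive $\nu\ne1$, we have $b=B^{1/\nu}$. Since $B\sim t$ and $B'\to1$,
\begin{equation}
\Gamma=\frac{B''}{B'}+\frac{1-\nu}{\nu}\,\frac{B'}{B},\qquad
\gamma_N\sim\frac{1-\nu}{\nu\ln N}.
\end{equation}
This is the marginal case $\gamma=\gamma'=0$, with $\psi=-x^2/2$. Both corrections agree with \cite{GMORD}, and both hold in the sense of \eqref{eq:TV}.

\section{Universality of the shape correction}
\label{S:converse}

We finally ask whether a parent, smooth or not, can produce a correction of some other shape. Let $\mu$ be arbitrary, let $N$ run through the integers, and allow any $a_N>0$ and $b_N$. Suppose that, uniformly on compact subsets of $I$,
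\begin{equation}
M_N=M+\delta_NP\phi+o(\delta_N),\qquad 0\ne\delta_N\to0,
\label{eq:any}
\end{equation}
where $\phi$ is continuous and not affine. An affine $\phi$ would merely reflect the choice of $a_N$ and $b_N$.

For $x=q(t)$ and $\eta>0$, put $x_\pm=x-\delta_N\phi(x)\pm\eta|\delta_N|$. Then \eqref{eq:any} gives
\begin{equation}
M_N(x_\pm)=W(t)\pm\eta|\delta_N|P(x)+o(\delta_N),
\end{equation}
uniformly for bounded $t$. So $x_-\le q_N(t)\le x_+$ for large $N$, and since $\eta$ is arbitrary,
\begin{equation}
(q-q_N)/\delta_N\to\phi\circ q
\label{eq:inverse}
\end{equation}
locally uniformly.

Apply $D$ to this relation in the sense of generalized functions. This removes both $q$ and $b_N$, and with $c_N=a_N\delta_N$ it leaves
\begin{equation}
k_N(t)\equiv-\frac{(Db)(t+\ln N)}{c_N}\to k(t),\qquad k=D(\phi\circ q).
\end{equation}
Here $k\ne0$, as $\phi$ is not affine. Fix a real $u$, and let $N'=\lfloor e^uN\rfloor$ and $u_N=\ln(N'/N)\to u$. Identically,
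\begin{equation}
k_N(t+u_N)=\frac{c_{N'}}{c_N}\,k_{N'}(t).
\end{equation}
By \eqref{eq:inverse} the left-hand side tends to $k(t+u)$, while $k_{N'}\to k\ne0$. Hence $c_{N'}/c_N$ has a limit $\lambda(u)$, and \eqref{eq:transl} holds. Writing the exponent of Sec.~\ref{S:exp} as $\beta=\gamma+\gamma'$, we get
\begin{equation}
k=-c\,e^{(\gamma+\gamma')t},\qquad c_{N'}/c_N\to e^{(\gamma+\gamma')u},
\end{equation}
with $c\ne0$. By \eqref{eq:chi}, the function $\phi\circ q-c\chi$ lies in the kernel of $D$, so $\phi-c\psi$ is affine.

To separate $\delta_N$ from $a_N$, note that by \eqref{eq:qN}
\begin{equation}
\frac{a_{N'}}{a_N}=\frac{q_N(1+u_N)-q_N(u_N)}{q_{N'}(1)-q_{N'}(0)}\to e^{\gamma u}.
\end{equation}
Therefore $\delta_{N'}/\delta_N\to e^{\gamma'u}$. A positive $\gamma'$ would make $|\delta_N|$ diverge along $N=2^j$, so $\gamma'\le0$.

In summary, \emph{for any parent and any normalization, an expansion \eqref{eq:any} with a continuous, non-affine $\phi$ forces}
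\begin{subequations}
\begin{gather}
\phi(x)=c\,\psi(x;\gamma,\gamma')+\alpha_0+\alpha_1x,\\
\delta_{\lfloor pN\rfloor}/\delta_N\to p^{\gamma'}\quad\text{for all } p>0,
\end{gather}
\end{subequations}
\emph{with constants $\alpha_0$, $\alpha_1$, $c\ne0$ and $\gamma'\le0$.} This is the classification of \cite{HS}, here under locally uniform instead of pointwise convergence.

The amplitude can be identified too. Suppose in addition, as in \cite{GMORD}, that the tail is smooth, that \eqref{eq:stand} is used, and that \eqref{eq:any} may be differentiated twice at $x=0$. The standardization gives $\alpha_0=\alpha_1=0$. Differentiating $M_N(q_N(t))=W(t)$ twice at $t=0$ gives $M_N''(0)=-\gamma_N/e$, and likewise $M''(0)=-\gamma/e$. Since $(P\psi)''(0)=-1/e$, we find $c\,\delta_N\sim\gamma_N-\gamma$.

\section{Conclusion and outlook}
\label{S:end}

In the coordinate $\Gamma$, the RG transformation of EVS is linear from the outset. Its eigenfunctions solve \eqref{eq:chi}, the true deviation from the fixed point solves \eqref{eq:chiN}, and under the scaling condition \eqref{eq:hyp} the second equation tends to the first. The identity \eqref{eq:identity} carries this to the whole axis, with the borders aligned if $\gamma\le-1$. Neither the Gumbel class nor the marginal case needs a separate argument.

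The same coordinate describes the flow far from the fixed line, since an orbit consists of the translates of one graph. For instance, with $\gamma'>0$ and any $\tilde\gamma\ne\gamma$, the choice
\begin{equation}
\Gamma(t)=\gamma+\frac{\tilde\gamma-\gamma}{1+e^{-\gamma't}}
\end{equation}
defines through \eqref{eq:recover} an orbit that leaves the fixed point $\gamma$ along the unstable direction $\gamma'$ and ends at $\tilde\gamma$. The initial direction thus does not determine the destination, in line with the examples of \cite{GMORD,BG}.

The derivation of \eqref{eq:identity} used the Gumbel density only through its smoothness and decay. It may therefore be useful for other order statistics and for higher corrections, which we have not pursued.

\begin{thebibliography}{99}

\bibitem{FT} R. A. Fisher and L. H. C. Tippett, Proc. Cambridge Philos. Soc. \textbf{24}, 180 (1928).

\bibitem{Gumbel} E. J. Gumbel, \emph{Statistics of Extremes} (Columbia University Press, New York, 1958).

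\bibitem{GMORD} G. Gy\"orgyi, N. R. Moloney, K. Ozog\'any, Z. R\'acz, and M. Droz, Phys. Rev. E \textbf{81}, 041135 (2010); arXiv:1004.0642.

\bibitem{GMOR} G. Gy\"orgyi, N. R. Moloney, K. Ozog\'any, and Z. R\'acz, Phys. Rev. Lett. \textbf{100}, 210601 (2008).

\bibitem{BG} E. Bertin and G. Gy\"orgyi, J. Stat. Mech. P08022 (2010); arXiv:1006.5625.

\bibitem{Calvo} I. Calvo, J. C. Cuch\'{\i}, J. G. Esteve, and F. Falceto, \emph{Extreme value distributions and Renormalization Group}, arXiv:1109.5841.

\bibitem{HS} L. de Haan and U. Stadtm\"uller, J. Austral. Math. Soc. Ser. A \textbf{61}, 381 (1996).

\bibitem{OS} E. Omey and J. Segers, \emph{Generalised regular variation of arbitrary order}, arXiv:0901.1468.

\bibitem{HR} L. de Haan and S. Resnick, Ann. Probab. \textbf{24}, 97 (1996).

\bibitem{CJ} S. Cheng and C. Jiang, Sci. China Ser. A \textbf{44}, 427 (2001).

\bibitem{DHL} H. Drees, L. de Haan, and D. Li, Stat. Probab. Lett. \textbf{64}, 51 (2003).

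\bibitem{HL} J. H\"usler and D. Li, Extremes \textbf{9}, 131 (2006).

\bibitem{HF} L. de Haan and A. Ferreira, \emph{Extreme Value Theory: An Introduction} (Springer, New York, 2006).

\bibitem{BDV} B. Bobbia, C. Dombry, and D. Varron, \emph{The coupling method in extreme value theory}, arXiv:1912.03155.

\bibitem{McCann} R. J. McCann, Adv. Math. \textbf{128}, 153 (1997).

\bibitem{Vervaat} W. Vervaat, Z. Wahrscheinlichkeitstheorie verw. Geb. \textbf{23}, 245 (1972).

\bibitem{Stankovic} B. Stankovi\'c, \emph{S-asymptotic of distributions}, in \emph{Generalized Functions, Convergence Structures, and Their Applications} (Plenum, New York, 1988).

\bibitem{BGT} N. H. Bingham, C. M. Goldie, and J. L. Teugels, \emph{Regular Variation} (Cambridge University Press, Cambridge, 1987).

\end{thebibliography}

\end{document}
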